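\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Cmin}{C_{\min}(\Delta)}

\begin{document}

\title{Dense Periodic Neural Codes and the Size of the Convex Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the periodic codes of Brown and Curto, $k$ active neurons alternate with $m$ silent neurons. A convex closure of such a code is a smallest open convex code with the same simplicial complex. Brown and Curto showed that for $k\le m$ the closure consists of the mandatory codewords alone, and they left the case $k>m$ open. We measure how far this description fails for dense codes. When $k/m$ is bounded, $m$ is large and $k\ge m+\log m$, the closure is larger than the set of mandatory codewords by the factor $(3/2)^{k/m}$, up to absolute constants. When $m$ is large and fixed and $k\to\infty$, the factor is exponential in $k/m$, with a base that tends to $3/2$ as $m$ grows. The lower bound holds for realizations in every dimension. The upper bound comes from an explicit realization. For a fixed non-integer ratio $k/m>1$, its size has the order of the square root of the bound given by max-intersection completion.
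\end{abstract}

\section{Introduction}

A neural code records which groups of neurons fire together. It is \textit{convex} if it can be produced by giving each neuron an open convex receptive field. Topology forces certain \textit{mandatory codewords} into every convex code with a given simplicial complex \cite{Curto}. These do not always suffice \cite{LSW}, and several further obstructions to convexity are known \cite{CFS,Jeffs,Wheels}. On the other hand, adding every intersection of maximal codewords always gives a convex code \cite{CGIK}. The least number of codewords needed lies between these two counts.

Motivated by sound localization in the barn owl, Brown and Curto \cite{BC} introduced the periodic codes $C_{k,m}(n)$, in which $k$ active neurons alternate with $m$ silent ones. They defined a \textit{convex closure} of a code to be a smallest convex code that contains it and has the same simplicial complex. For $1<k\le m$ they proved that the closure is exactly the set of $2(k+m)$ mandatory codewords, and they asked what happens when $k>m$. The case $k=3$, $m=2$ is the code C15 of Goldrup and Phillipson \cite{GP}, where the mandatory codewords still suffice. For general $k>m$ we know of no published bounds on the size of the closure other than the two counts above. They are far apart: at a fixed non-integer ratio $k/m$, the second has the order of the square of the first.

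First, we give a lower bound for every convex code with the simplicial complex of a periodic code (Proposition~\ref{lower}). A typical mandatory codeword has about $k/m$ silent stretches, each in one of two states at any given position. We show that open convexity forces a third state, and that these extra states multiply across the stretches. Second, we construct a realization that uses only three states per position (Proposition~\ref{upper}). Third, we combine the two bounds in our main result, Theorem~\ref{main}. For bounded $k/m$, large $m$ and $k\ge m+\log m$, the closure exceeds the mandatory codewords by the factor $(3/2)^{k/m}$, up to absolute constants. For large fixed $m$ and $k\to\infty$, the same holds up to a small error in the base.

Section 2 contains the definitions and counts the mandatory codewords. Section 3 states the main theorem, deduces it from the two propositions, and then proves them. Section 4 describes what remains open.

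\section{Dense periodic codes}

In this section we describe periodic codes by their silent neurons and work out the two bounds that follow from earlier results.

\subsection{Basic definitions}

A \textit{code} on $n$ neurons is a collection of subsets of $[n]$, called \textit{codewords}. We disregard the empty codeword throughout, and $|C|$ is the number of nonempty codewords of $C$. The simplicial complex $\Delta(C)$ consists of all subsets of codewords. The code is \textit{convex} if there are open convex sets $U_1,\dots,U_n$ in some $\R^d$ such that its codewords are the nonempty sets of the form $\{j\mid z\in U_j\}$ with $z\in\R^d$.

The \textit{link} of a face $\sigma$ of a complex $\Delta$ is $\{\omega\mid \omega\cap\sigma=\emptyset,\ \omega\cup\sigma\in\Delta\}$. A face is \textit{mandatory} if its link is not contractible, and $\Cmin$ is the set of nonempty mandatory faces. Every convex code with complex $\Delta$ contains $\Cmin$ \cite[Theorem~1.3]{Curto}.

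\begin{definition}[\cite{BC}]
For $n\ge k+m$, the \textit{periodic code} $C_{k,m}(n)$ consists of the binary strings of length $n$ that have period $k+m$ and begin with a cyclic shift of $1^k0^m$, each identified with its support. A \textit{convex closure} $\bar C$ of a code $C$ is a convex code of least size with $\bar C\supseteq C$ and $\Delta(\bar C)=\Delta(C)$.
\end{definition}

The number $|\bar C|$ is well defined whether or not the closure is unique. From now on $k\ge1$, $m\ge2$, $C=C_{k,m}(n)$ and $\Delta=\Delta(C)$. We write
\[
N=k+m,\qquad q=m+1,\qquad N=pq+r\quad\text{with }0\le r\le m .
\]
The codewords of $C$ are the facets of $\Delta$, so every code with complex $\Delta$ contains $C$.

\begin{lemma}
The numbers $|\bar C|$ and $|\Cmin|$ do not depend on $n$.
\end{lemma}

\begin{proof}
Neurons that are congruent modulo $N$ lie in the same facets. A realization on $N$ neurons therefore extends to $n$ neurons by repeating receptive fields, and a realization on $n$ neurons restricts to the first $N$. Both operations give the correct complex, and neither increases the number of codewords. A mandatory face is an intersection of facets, since otherwise its link is a cone, so it is a union of congruence classes. Its link is obtained from the corresponding link on $N$ neurons by duplicating vertices, which preserves the homotopy type.
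\end{proof}

We thus take $n=N$ and index the neurons by $\Z_N$. Then $\Delta$ is one of the nerve complexes of circular arcs studied in \cite{AAFPP}. The \textit{silent set} of a codeword is its complement. A \textit{run} of a silent set is a maximal cyclic interval in it, and a \textit{band} is an interval
\[
I_i=[i,i+m-1].
\]
A code has complex $\Delta$ if and only if every band is one of its silent sets and every one of its silent sets contains a band.

\subsection{Mandatory codewords}

The homological form of the next lemma is due to Alilooee and Faridi \cite[Propositions~4.2 and~4.3]{AF}, in the language of path ideals. We adapt their reduction to obtain contractibility.

\begin{lemma}\label{mandatory}
A nonempty face of $\Delta$ is mandatory if and only if every run of its silent set has length congruent to $0$ or $-1$ modulo $q$.
\end{lemma}

\begin{proof}
Let $Z$ be the silent set and $\mathcal B$ the family of bands in $Z$. The link is generated by the sets $Z\setminus B$ with $B\in\mathcal B$. A member of $\mathcal B$ that contains another may be discarded. Also, if $u\ne v$ and every member containing $v$ contains $u$, then every facet of the link containing $u$ contains $v$. In that case deleting $u$ from $Z$ and from all members preserves the homotopy type.

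Consider a run $[1,\ell]$ with $\ell\ge m$, and use $v=1$ to delete $2,\dots,m$. If $\ell=m$, only the member $\{1\}$ remains from this run. If $\ell>m$, then after discarding we have the members $\{1\}$ and $\{m+1\}$ and the bands of the run $[m+2,\ell]$, which has length $\ell-q$. Repeat this on all runs. If some length is not $0$ or $-1$ modulo $q$, we reach an element that lies in no member, so the complex is a cone. Otherwise the members end as the singletons of the remaining set. The complex is then the boundary of a simplex, possibly $\{\emptyset\}$, and is not contractible.
\end{proof}

The \textit{gaps} of a $t$-element subset of $\Z_N$ are the $t$ differences between cyclically consecutive elements, so they sum to $N$. The number of $t$-subsets with all gaps in a given set is $N/t$ times the number of compositions of $N$ into $t$ parts from that set. In particular, for $1\le t\le p$, the number with all gaps at least $q$ is
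\[
T_t=\frac Nt\binom{N-tq+t-1}{t-1}.
\]

\begin{corollary}\label{count}
We have $|\Cmin|=\sum_{t=1}^p2^tT_t$ if $r>0$. If $r=0$, then $|\Cmin|$ is this sum minus $q$.
\end{corollary}

\begin{proof}
Choose $t$ disjoint cyclic intervals of length $q$. In each, silence either all neurons or all but the last. By Lemma~\ref{mandatory}, this produces each mandatory silent set exactly once. The only other outcome is $\Z_N$, which arises $q$ times if $r=0$ and not at all otherwise.
\end{proof}

For comparison, the intersections of facets are the faces whose silent runs all have length at least $m$. They form a convex code \cite[Theorem~1.2]{CGIK}, of size
\begin{equation}\label{maxint}
\sum_{t=1}^p\frac Nt\binom{N-tq+2t-1}{2t-1}.
\end{equation}
If $p$ is fixed and $r$ is proportional to $m$, the known bounds thus place $|\bar C|$ between the orders $N^p$ and $N^{2p}$.

\section{Convex closures of dense periodic codes}

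We now state our main result. We deduce it from a lower bound and a construction, and then prove each of these.

\subsection{The size of the convex closure}

\begin{theorem}\label{main}
Let $C=C_{k,m}(n)$ have simplicial complex $\Delta$ and convex closure $\bar C$.
\begin{enumerate}
\item There are absolute constants $\gamma_1,\gamma_2>0$ with the following property. For every $\kappa>1$, if $m$ is sufficiently large in terms of $\kappa$ and $m+\log m\le k\le\kappa m$, then
\[
\gamma_1\left(\frac32\right)^{k/m}\le\frac{|\bar C|}{|\Cmin|}\le\gamma_2\left(\frac32\right)^{k/m}.
\]
\item For every $0<\varepsilon<1/2$, if $m$ is sufficiently large in terms of $\varepsilon$ and $k$ is sufficiently large in terms of $m$ and $\varepsilon$, then
\[
\left(\frac32-\varepsilon\right)^{k/m}\le\frac{|\bar C|}{|\Cmin|}\le\left(\frac32+\varepsilon\right)^{k/m}.
\]
\end{enumerate}
\end{theorem}

The theorem rests on two propositions. For the first, let $T'_t$ be the number of $t$-subsets of $\Z_N$ whose gaps all lie in $[m+3,2m+1]$.

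\begin{proposition}\label{lower}
For all $k\ge1$, $m\ge2$ and $t\ge1$, every convex code with complex $\Delta$ has at least $(3^t-1)T'_t$ codewords.
\end{proposition}

For $3\le k\le m$ and $t=1$ this bound is $2N$, the exact value found in \cite{BC}. As a dense example, $C_{150,100}(250)$ has $25{,}000$ mandatory codewords, while taking $t=2$ shows that its closure has at least $45{,}000$.

For the second proposition, choose $2^j$ with probability $2^{-j-1}$ for $j\ge0$, and replace the result by $0$ if it exceeds $q/100$. Call this random variable $s$. Let $S_t$ be $23$ times the sum of $t$ independent copies of $s$, and put
\[
E_1=q,\qquad E_t=\frac{q}{(t-1)!}\,\E\left[(N-tq+S_t)_+^{\,t-1}\right]\quad(t\ge2),
\]
where $y_+=\max(y,0)$.

\begin{proposition}\label{upper}
Let $m\ge100$, $N\ge2q$ and $\nu=\lceil N/q\rceil$. There is a convex code with complex $\Delta$, realized in $\R^N$, whose size is at most
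\[
301^{\nu}+\sum_{t=1}^{\nu}301^{\nu-t}\,(\nu-t+2)\,3^tE_t .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
1. For large $m$ we have $p\ge2$ and $|p-k/m|\le1$, so only finitely many values of $p$ occur. Fix one of them and let $m\to\infty$. The symbols $O$ and $o$ may depend on $p$, but are uniform in $r$. If $p=2$, the hypothesis gives $r\ge\log m-2$. Put
\[
W_t=\frac{q\,(N-tq)^{t-1}}{(t-1)!},\qquad W=W_{p-1}+W_p,\qquad u=\max\left(r,\ q^{(p-2)/(p-1)}\right).
\]
Then $u\to\infty$, and $W$ has order $qu^{p-1}$. It suffices to show that, for large $m$, both $|\Cmin|/(2^pW)$ and $|\bar C|/(3^pW)$ lie between positive absolute constants.

\emph{Mandatory codewords.} For $t\le p-2$ we have $T_t=O(q^{p-2})=o(W)$. For $t\in\{p-1,p\}$ we have $T_t=\frac{N}{tq}W_t+o(W)$, where $1\le N/(tq)\le3$. The claim for $\Cmin$ follows from Corollary~\ref{count}.

\emph{Lower bound.} If $p\le3$, use $|\bar C|\ge|\Cmin|$. Let $p\ge4$. When $p$ gaps are all at least $m+3$, they are automatically at most $2m+1$. Hence $T'_p\ge W_p-o(W)$. For $p-1$ gaps, we must divide a surplus of $q+r-2(p-1)$ into $p-1$ nonnegative parts, each at most $m-2$. A given part is too large in at most a fraction $2^{-(p-2)}+o(1)$ of all divisions. Since $(p-1)2^{-(p-2)}\le3/4$, we get $T'_{p-1}\ge(1/4-o(1))W_{p-1}$. Proposition~\ref{lower} now gives $|\bar C|\ge(3^{p-1}-1)(1/5-o(1))W$.

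\emph{Upper bound.} We have $\nu\le p+1$, and $E_t=O(q^t)=o(W)$ for $t\le p-2$. By Proposition~\ref{upper}, it suffices to bound $E_{p-1}$, $E_p$ and $E_{p+1}$ by absolute multiples of $W$. Direct summation gives $\E s\le\log_2q$, and $\E s^j\le(q/100)^{j-1}$ for $j\ge2$. The mixed terms in $\E S_t^j$ contribute $O(q^{j-2}\log^2q)$. So for large $m$ and $t\le p+1$,
\[
\E S_t\le23t\log_2q,\qquad \E S_t^j\le23t\,(q/4)^{j-1}\quad(2\le j\le p).
\]
The binomial theorem gives $E_{p-1}=(1+o(1))W_{p-1}$.

If $p=2$, then $E_p\le q(r+46\log_2q)$, which is at most an absolute multiple of $W_p=qr$. If $p\ge3$, expand $(r+S_p)^{p-1}$. The first term contributes $W_p$ to $E_p$, and the last contributes at most $23W_{p-1}$. The term containing $S_p^j$, for $1\le j\le p-2$, contributes $O(q\cdot r^{p-1-j}q^{j-1}\log q)$. This is $o(W)$, because $q^{j-1}\le u^jq^{-1/(p-1)}$.

Finally, if $r\ge q/2$, then $E_{p+1}\le q\,\E S_{p+1}^p/p!\le23W_p$. If $r<q/2$, only outcomes with $S_{p+1}>q/2$ contribute. Each copy of $s$ adds at most $0.23q$ to $S_{p+1}$, so at least three copies must have order $q$. This has probability $O(q^{-3})$, and so $E_{p+1}=O(q^{p-2})=o(W)$.

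\medskip
2. Fix $m$ and let $N\to\infty$. Suppose that a set $\Gamma$ of positive integers has greatest common divisor $1$, and that $\omega\sum_{g\in\Gamma}e^{-\theta g}=1$ with $\omega,\theta>0$. By the renewal theorem \cite[Chapter~XIII]{Feller}, the compositions of $N$ with parts in $\Gamma$, weighted by $\omega$ per part, have total weight $e^{(\theta+o(1))N}$. Passing from compositions to subsets of $\Z_N$ changes this by a factor of at most $N$.

By Lemma~\ref{mandatory}, the mandatory codewords are the proper nonempty subsets whose gaps are all $0$ or $1$ modulo $q$. By Proposition~\ref{lower}, $|\bar C|\ge\frac1{2N}\sum_t3^tT'_t$. Hence $|\Cmin|=e^{(\theta_1+o(1))N}$ and $|\bar C|\ge e^{(\theta_2+o(1))N}$, where summing the geometric series gives
\[
e^{\theta_1q}\,(1-e^{-\theta_1})=2,\qquad
e^{\theta_2q}\,(1-e^{-\theta_2})=3e^{-2\theta_2}\left(1-e^{-\theta_2(m-1)}\right).
\]
Testing the values $\theta q=(1\pm\eta)\log q$ for small fixed $\eta>0$ shows that $\theta_iq\sim\log q$ as $m\to\infty$. Therefore
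\[
e^{\theta_1q}\sim\frac{2q}{\log q},\qquad e^{\theta_2q}\sim\frac{3q}{\log q}.
\]

For the upper bound, define $\theta$ by $e^{\theta q}=q/\log^2q$, and let $\phi=\E e^{23\theta s}$. Splitting at $s=\sqrt q$ gives $1\le\phi\le e^{23\theta\sqrt q}+q^{-1/2}q^{0.23}$, so $\phi\to1$ as $m\to\infty$. From $y_+^{t-1}/(t-1)!\le\theta^{1-t}e^{\theta y}$ and $N\le\nu q$ we obtain $E_t\le q\,e^{\theta q(\nu-t)}(\phi/\theta)^t$. For large $m$ we have $301e^{\theta q}\le3\phi/\theta$, so Proposition~\ref{upper} gives
\[
|\bar C|\le(\nu+2)^2\,q\,(3\phi/\theta)^{\nu},\qquad\text{where } 3\phi/\theta\sim\frac{3q}{\log q}.
\]
Thus the upper and lower limits of $(|\bar C|/|\Cmin|)^{q/N}$ as $N\to\infty$ both tend to $3/2$ as $m\to\infty$. The ratio of $m/k$ to $q/N$ tends to $m/q$ as $k\to\infty$, and the result follows.
\end{proof}

At a fixed non-integer ratio, the gap between Corollary~\ref{count} and \eqref{maxint} is resolved as follows.

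\begin{corollary}\label{density}
Let $m\to\infty$ and $k/m\to\kappa$, where $\kappa>1$ is not an integer, and let $p=\lceil\kappa\rceil$. Then $|\bar C|=\Theta(N^p)$, and
\[
\liminf\frac{|\bar C|}{|\Cmin|}\ge\frac{3^p-1}{2^p}.
\]
\end{corollary}

\begin{proof}
Here $r/m$ tends to a number in $(0,1)$. Hence $T_p\sim T'_p$ has order $N^p$, and $|\Cmin|\sim2^pT_p$. Apply Theorem~\ref{main} and Proposition~\ref{lower}.
\end{proof}

\subsection{Proof of Proposition~\ref{lower}}

We find points that lie on the boundaries of many receptive fields at once, and count the codewords near them. Choosing an extremal boundary point and moving from it toward interior points is an idea from Jeffs's proof of his sunflower theorem \cite{Jeffs}, which extends \cite[Lemma~3.2]{LSW}. We must do this in many places simultaneously, and without counting any codeword twice.

Let $\{U_j\}$ be an open convex realization of a code with complex $\Delta$, and choose a point $z_i$ with silent set $I_i$ for each $i$. For nonzero $x\in\R^N_{\ge0}$, put $z(x)=\sum x_iz_i/\sum x_i$ and
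\[
Z(x)=\{j\mid z(x)\notin U_j\},\qquad Z^\circ(x)=\{j\mid z(x)\notin\overline{U_j}\}.
\]
We say that the coordinate $x_i$ \textit{controls} neuron $j$ if $j\in I_i$. Inequalities between vectors are coordinatewise.

\begin{lemma}\label{basic}
The following hold for every nonzero $x\ge0$.
\begin{enumerate}
\item $Z(x)$ contains a band, and every neuron in $Z(x)$ is controlled by a positive coordinate.
\item $Z^\circ(x)\subseteq Z(x')\subseteq Z(x)$ for all $x'$ sufficiently close to $x$.
\item Suppose that $x'\ge x$, that $x'\ne x$, and that $x'$ and $x$ agree in the coordinates controlling $j$. If $j\in Z(x')$, then $j\in Z^\circ(x)$.
\item Let $\epsilon>0$ be sufficiently small, and let $x\le x'\le(1+\epsilon)x$ with $x'\ne x$. If $x'$ agrees with $x$ in the coordinates controlling $j$, then $j\in Z(x')\Leftrightarrow j\in Z^\circ(x)$. If $x'$ agrees with $(1+\epsilon)x$ in those coordinates, then $j\in Z(x')\Leftrightarrow j\in Z(x)$.
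\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 holds because the code has complex $\Delta$ and each $U_j$ is convex. Part 2 holds because $U_j$ and the complement of $\overline{U_j}$ are open. In part 3, $z(x')$ is a convex combination, with positive weights, of $z(x)$ and the point $z(x'-x)\in U_j$. So $z(x)\in\overline{U_j}$ implies $z(x')\in U_j$. Part 4 follows from part 2, together with part 3 applied to $x\le x'$ or to $x'\le(1+\epsilon)x$.
\end{proof}

Take a set $\{b_1,\dots,b_t\}$ counted by $T'_t$. The \textit{separators} $b_h+m$ cut $\Z_N$ into $t$ \textit{blocks}. The block belonging to $b=b_h$ is $[a,b+m-1]$, where $a=b_{h-1}+m+1$, and the condition on gaps says that $2\le b-a\le m$. The two ends of the block are
\[
F=[a,b-1]=I_a\setminus I_b,\qquad G=[a+m,b+m-1]=I_b\setminus I_a .
\]

\begin{definition}
A block has \textit{type} $1$, $2$ or $3$ at $x$ if $G\subseteq Z(x)$ and the first element of $Z(x)$ in the block is $b$, is $b-1$, or is at most $b-2$, respectively. It has \textit{type} $4$ at $x$ if $x_i=0$ for $a<i<b$ and
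\[
Z(x)\cap F=\{b-1\},\qquad G\subseteq Z(x),\qquad Z^\circ(x)\cap F=\emptyset,\qquad G\not\subseteq Z^\circ(x).
\]
\end{definition}

We do not need the types to be mutually exclusive. Now label the blocks with $1$, $2$ and $3$, not all with $3$. Altogether there are $(3^t-1)T'_t$ labelled sets.

\begin{lemma}\label{witness}
For each labelled set there is an $x$ with the following properties. No positive coordinate controls a separator. Each block labelled $1$ or $2$ has that type at $x$ and satisfies $I_b\subseteq Z(x)$. Each block labelled $3$ has type $3$ or $4$ at $x$.
\end{lemma}

\begin{proof}
In each block we select one or two coordinates, and attach a condition to each selected coordinate:
\[
\begin{array}{c|ll}
\text{label}&\multicolumn{2}{l}{\text{coordinates and conditions}}\\\hline
1&&x_b:\ I_b\subseteq Z(x)\\
2&x_{b-1}:\ I_{b-1}\subseteq Z(x)\quad&x_b:\ I_b\subseteq Z(x)\\
3&x_a:\ F\cap Z(x)\ne\emptyset&x_b:\ G\subseteq Z(x).
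\end{array}
\]
All other coordinates are set to zero. By Lemma~\ref{basic}, each condition is closed and forces its own coordinate to be positive.

Every nonzero $x$ on the selected coordinates satisfies some condition. Indeed, $Z(x)$ contains a band $I_i$, which lies in a single block. If the label is $1$ or $2$, then $x_i$ is selected and its condition holds. If the label is $3$, then either $i\in F$ or $i=b$, and again a condition holds. Thus each face of the simplex on the selected coordinates is covered by the closed sets attached to its vertices. By the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}, such sets have a common point.

Starting from this point, hold the coordinates of blocks labelled $1$ or $2$ fixed. Minimize the sum of the coordinates of blocks labelled $3$, subject to all the conditions. The fixed coordinates keep $x$ nonzero, so the minimum is attained. At the minimum, decrease one coordinate of a block labelled $3$ slightly. This coordinate controls no neuron mentioned in any other condition, so all other conditions persist, by Lemma~\ref{basic}(3). Its own condition must therefore fail. By Lemma~\ref{basic}(2), the condition then fails with $Z^\circ(x)$ in place of $Z(x)$. So a block labelled $3$ has type $4$ if $Z(x)\cap F=\{b-1\}$, and type $3$ otherwise.
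\end{proof}

Fix one such $x$ for each labelled set, and record the types $\tau_h$ given by the lemma. We call the collection of pairs $(b_h,\tau_h)$ a \textit{pattern}. Different labelled sets give different patterns. The \textit{class} of the pattern is the nonempty set
\[
\Lambda=\{b_h\mid\tau_h\ne4\text{ and }I_{b_h}\subseteq Z(x)\}.
\]
For a set $w$ of neurons, let $\lambda(w)=\{i\mid I_i\subseteq w,\ i+m\notin w\}$. We will show that, for each $\Lambda$, there are at least as many silent sets $w$ with $\lambda(w)=\Lambda$ as there are patterns of class $\Lambda$.

Fix $\Lambda$, and rotate $\Z_N$ so that $N-m\in\Lambda$. Every pattern of this class has the separator $N$, so we may list its blocks from left to right in $[1,N-1]$. Let $\pi$ be an initial segment, of length $h\ge0$, of one of these patterns. Put $a(\pi)=b_h+m+1$, or $a(\pi)=1$ if $h=0$. Let $X(\pi)$ be the set of nonzero $x\ge0$ such that:
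\begin{itemize}
\item no positive coordinate controls any of $N,\ b_1+m,\dots,b_h+m$;
\item for $g\le h$, block $g$ has type $\tau_g$ at $x$;
\item for $g\le h$ with $\tau_g\ne4$, we have $I_{b_g}\subseteq Z(x)$ if and only if $b_g\in\Lambda$.
\end{itemize}
Let $D(\pi)$ be the collection of sets $w=Z(x)\cap[a(\pi),N]$, with $x\in X(\pi)$, that satisfy $\lambda(w)=\Lambda\cap[a(\pi),N]$. An \textit{extension} of $\pi$ is an initial segment of length $h+1$, of a pattern of class $\Lambda$, that begins with $\pi$.

\begin{lemma}\label{pair}
Let $\pi'$ extend $\pi$ by $(b,4)$, and let $w\in D(\pi')$. There are $x',x''\in X(\pi)$ such that $Z(x')$ and $Z(x'')$ both meet $[b+m,N]$ in $w$, both meet $G$ in the same proper subset, and satisfy
\[
Z(x')\cap F=\{b-1\},\qquad Z(x'')\cap F=\emptyset .
\]
Here $F$ and $G$ are the ends of the new block.
\end{lemma}

\begin{proof}
Let $x\in X(\pi')$ give $w$, and take $\epsilon$ as in Lemma~\ref{basic}(4). Leave $x_b$ unchanged. Multiply $x_a$ by $1+\epsilon$ when constructing $x'$, and leave it unchanged when constructing $x''$. Let each coordinate $x_i$ of an earlier block with $\tau_g=4$ vary in $[x_i,(1+\epsilon)x_i]$. Multiply every other coordinate by $1+\epsilon$.

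Since $b\notin\Lambda$, the new block is not the last, so $w\supseteq I_{N-m}$. Some coordinate beyond the new block is therefore positive, and every vector $y$ obtained in this way differs from $x$. By Lemma~\ref{basic}(4), $Z(y)$ agrees with $Z(x)$ beyond the new block and on the earlier blocks with $\tau_g\ne4$. It meets $G$ in $Z^\circ(x)\cap G$, and it meets $F$ as required.

It remains to choose the varying coordinates so that their blocks have type $4$ at $y$. Impose on these blocks the two conditions of label $3$. By Lemma~\ref{basic}(4), they all hold when the coordinates are at the top of their ranges, and a condition fails whenever its own coordinate is at the bottom. Minimize the sum of the varying coordinates subject to these conditions. At the minimum each positive one can still be decreased within its range. As in Lemma~\ref{witness}, every condition therefore fails for $Z^\circ(y)$. Since $Z(y)\subseteq Z(x)$, the left end of such a block $g$ meets $Z(y)$ in exactly $\{b_g-1\}$. So the block has type $4$ at $y$.
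\end{proof}

\begin{lemma}\label{recursion}
If $\pi$ has length less than $t$, then $|D(\pi)|\ge\sum_{\pi'}|D(\pi')|$, where $\pi'$ runs over the extensions of $\pi$.
\end{lemma}

\begin{proof}
Write $a=a(\pi)$. The right side counts triples $(b,\tau,w)$, where $(b,\tau)$ defines an extension $\pi'$ and $w\in D(\pi')$. For each triple we have $\Lambda\cap[a,b+m]\subseteq\{b\}$.

If $\tau\ne4$, take $x\in X(\pi')\subseteq X(\pi)$ giving $w$, and attach the set $Z(x)\cap[a,N]$ to the triple. This set belongs to $D(\pi)$. Indeed, since $G\subseteq Z(x)$, the new block can contribute only $b$ to $\lambda$, and it does so exactly when $b\in\Lambda$. If $\tau=4$, attach the two sets $Z(x')\cap[a,N]$ and $Z(x'')\cap[a,N]$ from Lemma~\ref{pair}.

The sets attached to one triple have the same intersection $v$ with $[a+m,N]$. Group the triples according to $v$. It suffices to find, in each group, as many distinct attached sets belonging to $D(\pi)$ as there are triples. Within a group, a triple is determined by $(b,\tau)$, since $w=v\cap[b+m,N]$. Let $\rho+m$ be the first element of $[a+m,N]$ that is not in $v$.

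A triple of the group with $\tau\ne4$ has $b=\rho$. There are at most three of these. The least elements of their sets are $\rho$, $\rho-1$, and a number at most $\rho-2$, according to the type.

The triples of the group with $\tau=4$ have values $\rho<b^{(1)}<\dots<b^{(e)}$. If there are any, take the sets coming from $x'$ for $b^{(2)},\dots,b^{(e)}$, and the set coming from $x''$ for $b^{(e)}$. Their least elements are $b^{(2)}-1,\dots,b^{(e)}-1$ and a number at least $b^{(e)}$. These are distinct and larger than $\rho$, so we have $e$ further sets. A band inside the new block of one of these sets would start at some $i$ with $\rho<i\le b\le a+m\le\rho+m$. It would then contain $\rho+m$, which is impossible. So the new block contributes nothing to $\lambda$. As $b\notin\Lambda$ when $\tau=4$, all $e$ sets belong to $D(\pi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
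For a complete pattern $\pi$ of class $\Lambda$, Lemma~\ref{witness} gives $D(\pi)=\{\emptyset\}$. By Lemma~\ref{recursion} and induction, the collection $D$ of the empty segment is at least as large as the set of patterns of class $\Lambda$. Its members $w$ are silent sets of nonempty codewords, and they satisfy $\lambda(w)=\Lambda$. Different classes therefore give different codewords. Summing over $\Lambda$ gives at least $(3^t-1)T'_t$ codewords.
\end{proof}

\subsection{Proof of Proposition~\ref{upper}}

The construction divides the bands into $\nu$ groups. A stimulus has a position and a strength in each group. Each group locates its position by a binary search, which stops earlier when the strength is smaller. The outcome is determined by the last comparison made, and that comparison has three possible results. In addition, two groups whose bands would overlap inhibit each other.

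Partition $\{0,\dots,N-1\}$ into $\nu$ intervals of nearly equal size, called \textit{sections}. Since $N\ge2q$, each has between $q/2$ and $q$ elements. The \textit{cuts} of a section $A=[\alpha,\beta]$ are the integers $c$ with $\alpha<c\le\beta$. There are at least $m/4$ of them. Write $\bar c=c-\frac12$, and let $s(c)$ be the largest power of two dividing $c$.

Let $M=\nu^2\ge4$. The stimulus space is the open orthant $\R^N_{>0}$. On it define
\[
P_A=\sum_{i\in A}x_iM^{-i},\qquad Q_A=\sum_{i\in A}x_iM^{i},\qquad
H_A=\sqrt{P_AQ_A},\qquad\mu_A=\tfrac12\log_M\frac{Q_A}{P_A}.
\]
The position $\mu_A$ lies in $[\alpha,\beta]$. Whenever we consider an ordered pair $(A,B)$ of distinct sections, we add $N$ to the indices in $B$ if $B$ precedes $A$. This changes neither the neurons they name nor the values $s(c)$. With this convention, put
\[
O_{AB}=\sqrt{M^mQ_AP_B},\qquad Y=\sum_AH_A+\sum_{A\ne B}O_{AB},\qquad\delta_A=\log_M\frac{Y}{H_A}.
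\]
The function $Y$ is a sum of $M$ geometric means of positive linear functions, so it is concave. Writing $o_{AB}=\mu_A+m-\mu_B$ for the overlap, we have
\begin{equation}\label{overlap}
0\le\log_M\frac{Y}{O_{AB}}=\frac{\delta_A+\delta_B-o_{AB}}2 .
\end{equation}

For a cut $c$ of $A$, consider the linear functions
\[
L_c=M^{\bar c}P_A=H_AM^{\bar c-\mu_A},\qquad R_c=M^{-\bar c}Q_A=H_AM^{\mu_A-\bar c}.
\]

\begin{definition}
The cut $c$ \textit{points left} at $x$ if $L_c\ge\frac12R_c+M^{-8s(c)}Y$, and it then silences the neurons $[c-1,\alpha+m-1]$. It \textit{points right} if $R_c\ge\frac12L_c+M^{-8s(c)}Y$, and it then silences the neurons $[\beta,c+m-1]$. It is \textit{live} if it points in at least one direction. Let $Z_A(x)$ be the set of neurons silenced by the cuts of $A$, let $Z(x)=\bigcup_AZ_A(x)$, and put
\[
U_j=\{x\in\R^N_{>0}\mid j\notin Z(x)\}.
\]
\end{definition}

Each $U_j$ is defined by finitely many inequalities saying that a linear function is strictly less than a continuous concave one. So $U_j$ is open and convex. The following facts about a cut $c$ of $A$ come directly from the definition and $M\ge4$.

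\begin{enumerate}
\item[(F1)] If $c$ is live, then $|\bar c-\mu_A|+8s(c)\ge\delta_A$. If $|\bar c-\mu_A|+8s(c)\ge\delta_A+1$, then $c$ is live.
\item[(F2)] A live cut points left if $\bar c\ge\mu_A$, and points right if $\bar c\le\mu_A$.
\item[(F3)] If $c$ points left, then $\bar c>\mu_A-\frac14$. If $c$ points right, then $\bar c<\mu_A+\frac14$.
\end{enumerate}

\begin{lemma}\label{complex}
The code of $\{U_j\}$ has simplicial complex $\Delta$.
\end{lemma}

\begin{proof}
Let $b\in A$. If the cuts of $A$ with $\bar c>b$ point left and those with $\bar c<b$ point right, then these directions together silence exactly $I_b$. This uses $\beta\le\alpha+m$, and it also holds for $b=\alpha$ and $b=\beta$.

The functions $L_c$, $R_c$ and $Y$ extend continuously to the closed orthant. At the standard basis vector $e_b$ we have $Y=1$. There the inequalities just described hold strictly, and all others fail. So $Z(x)=I_b$ for positive $x$ near $e_b$. It remains to show that $Z(x)$ always contains a band.

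If $\delta_A\le7$ for some $A$, all cuts of $A$ are live by (F1). By (F2), $Z_A(x)\supseteq I_b$ for an integer $b$ nearest to $\mu_A$.

Now suppose that $\delta_A>7$ for all $A$. Some term of $Y$ is at least $Y/M$, and it must be a term $O_{AB}$. By \eqref{overlap},
\[
14<\delta_A+\delta_B\le o_{AB}+2\le m+1 .
\]
Let $\sigma_A$ be the least power of two with $8\sigma_A\ge\delta_A+1$, and define $\sigma_B$ likewise. Then $\sigma_A<(\delta_A+1)/4<m/4$. So $A$ has a cut divisible by $\sigma_A$, and every such cut is live by (F1).

Let $c$ be the largest multiple of $\sigma_A$ with $\bar c\le\mu_A$. If $c$ is a cut of $A$, it points right and silences $[\beta_A,c+m-1]$. Otherwise $c\le\alpha_A$, and any live cut of $A$ silences all the integers from $\beta_A$ to $\alpha_A+m-1$. In both cases $Z_A(x)$ contains every integer $j$ with
\[
\beta_A\le j\le\mu_A+m-\sigma_A-\tfrac12 .
\]
Symmetrically, $Z_B(x)$ contains every integer $j$ with
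\[
\mu_B+\sigma_B-\tfrac12\le j\le\alpha_B+m-1 .
\]
Since $\sigma_A+\sigma_B<(o_{AB}+4)/4<o_{AB}$, these two ranges cover $[\beta_A,\alpha_B+m-1]$. That interval contains the band $I_{\alpha_B}$.
\end{proof}

The next lemma is the source of the number $3$ in the upper bound.

\begin{lemma}\label{three}
Suppose that $A$ has a live cut at $x$. Then one can select a live cut $c$ of $A$ so that $Z_A(x)$ is determined by $c$ and by whether $c$ points left only, right only, or both ways. Moreover,
\[
|\bar c-\mu_A|\le s(c)\qquad\text{and}\qquad\delta_A\le9s(c).
\]
\end{lemma}

\begin{proof}
The set $Z_A(x)$ is determined by the smallest cut $c^+$ pointing left and the largest cut $c^-$ pointing right, where one of these may fail to exist. If a cut $c$ points both ways, select it. By (F3), $|\bar c-\mu_A|<\frac14$ and $c^+=c^-=c$.

Otherwise, by (F2), $c^-$ and $c^+$ are the live cuts nearest to $\mu_A$ on its two sides. Of those that exist, select one with the least value of $s$. Suppose it is $c=c^+$; the other case is symmetric. Let $c'=c-s(c)$. Every cut strictly between $c'$ and $c$ has a smaller value of $s$ than $c$ does, and so cannot be $c^-$.

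If $c'$ is not a cut of $A$, it follows that $c^-$ does not exist, and $\mu_A\ge\alpha\ge c'$. If $c'$ is a cut of $A$, then $s(c')\ge2s(c)$, and (F1) gives
\[
|\bar c'-\mu_A|+8s(c')\ge|\bar c-\mu_A|+15s(c)\ge\delta_A+1 .
\]
So $c'$ is live. Hence $c^-=c'$ and $\mu_A>\bar c'$. In either case $c^-$ is determined by $c$, and $|\bar c-\mu_A|\le s(c)$. The bound on $\delta_A$ now follows from (F1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper}]
By Lemma~\ref{complex}, it remains only to count the sets $Z(x)$. By Lemma~\ref{three}, each is determined by selecting at most one cut in each section, with one of three states for each selected cut. If $c$ and $c'$ are selected in an ordered pair $(A,B)$ of distinct sections, then \eqref{overlap} and Lemma~\ref{three} give
\begin{equation}\label{spacing}
c'-c\ge m-10\bigl(s(c)+s(c')\bigr).
\end{equation}

Call a cut \textit{small} if $s(c)\le q/100$. A section has at most $100$ cuts that are not small. So a section in which no small cut is selected has at most $301$ possibilities. The number of sets $Z(x)$ is therefore at most $301^\nu+\sum_{t\ge1}301^{\nu-t}3^tV_t$, where $V_t$ counts the sequences $c_1<\dots<c_t$ of small cuts that lie in distinct sections and satisfy \eqref{spacing}. We claim that $V_t\le(\nu-t+2)E_t$. This is clear for $t=1$, since $V_1\le N$.

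Let $t\ge2$, and fix the values $s_i=s(c_i)$. The boxes $\prod_i[c_i-s_i,c_i+s_i)\subseteq\R^t$ belonging to different sequences are disjoint, and each has volume $\prod_i2s_i$. The cut $c_1$ lies in one of the first $\nu-t+1$ sections. So, by \eqref{spacing}, every point $y$ of such a box satisfies
\[
0\le y_1\le(\nu-t+2)q,\qquad y_{i+1}-y_i\ge m-11(s_i+s_{i+1})\quad(1\le i\le t),
\]
where $y_{t+1}=y_1+N$ and $s_{t+1}=s_1$. The surpluses in the last $t$ inequalities are nonnegative, and their sum is $N-tm+22\sum s_i\le N-tq+23\sum s_i$. Comparing volumes and summing over the powers of two $s_i\le q/100$, we find
\[
V_t\le(\nu-t+2)\,q\sum_{s_1,\dots,s_t}\ \prod_{i=1}^t\frac1{2s_i}\cdot\frac{\left(N-tq+23\sum s_i\right)_+^{t-1}}{(t-1)!}\le(\nu-t+2)E_t .\qedhere
\]
\end{proof}

\section{Discussion}

For sparse periodic codes, Brown and Curto found that topology accounts for every codeword needed for convexity. Theorem~\ref{main} shows how much of this survives in dense codes with long silent bands. At a fixed ratio $k/m>1$, the mandatory codewords still give the correct order of magnitude. As the ratio grows, they form an exponentially small part of the closure. This also limits the stochastic mechanism proposed in \cite{BC}. Failures to fire preserve the simplicial complex, so they cannot make a periodic code convex until at least $(3^t-1)T'_t$ different codewords are present, for every $t$.

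We have estimated the size of the closure, but have not identified its codewords or decided whether it is unique. We do not know whether the constant $(3^p-1)/2^p$ in Corollary~\ref{density} is attained. Theorem~\ref{main} also leaves out small values of $m$, the window $m<k<m+\log m$, and the intermediate rates at which $m$ and $k/m$ can grow together. Finally, our realization has dimension $k+m$, while those of \cite{BC} are planar. It would be interesting to know how many more codewords are needed when the dimension is as small as possible.

\end{document}
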